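\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Hb}{h_b}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gc}{G_{\mathrm{coset}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Guesswork Under Sparse Linear Constraints:\\
When Gallager's Ensemble Is Optimal at Large Check Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when random LDPC codes of large check degree minimize the
$\rho$-th moment of coset guesswork. Fix i.i.d.\ Bernoulli$(p)$ noise with
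$0<p<\frac12$ and a real $\rho>0$, and put
$\theta=\tanh\bigl(\frac{1}{2(1+\rho)}\ln\frac{1-p}{p}\bigr)$.
For all $k\ge k_0(p,\rho)$ and $3\le d<k$ we prove three statements.
(i)~The guesswork exponent of a typical code in Gallager's $(d,k)$ ensemble is
given exactly by a convergent series over the $(d,k)$-regular tree.
(ii)~If $3(1-\rho)\theta^2<2$, no binary linear code of rate at least $1-d/k$
with checks of weight at most $k$ has a smaller exponent.
(iii)~If $3(1-\rho)\theta^2>2$ and the exponent is positive, then regular codes
with many cycles through a suitable odd number of checks have a strictly smaller
exponent.
Case (ii) covers every noise level exactly when $\rho\ge1/3$.
The proof writes the exponent as the tree value plus one term for each cycle of
the Tanner graph, and finds the sign of that term from three transfer operators.
\end{abstract}

\begin{IEEEkeywords}
Guesswork, LDPC codes, R\'enyi entropy, Gallager ensemble, short cycles,
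cluster expansion, transfer operator.
\end{IEEEkeywords}

%==================================================================
\section{Introduction}
%==================================================================

Guesswork, studied by Massey~\cite{massey} and Ar{\i}kan~\cite{arikan}, is the
number of trials needed to find a random object when candidates are tried from
the most likely down. It measures the cost of decoders that guess the
noise~\cite{duffy}. Tavakoli~\cite{tavakoli} considers the rank $\Gc$ of the
noise within its syndrome coset. For dense random codes of rate $R$ above
capacity, the exponent of $\Eb[\Gc^\rho]$ given there is
$\rho h_{1/(1+\rho)}(p)+\rho(R-1)$. The comparison with LDPC codes is left open.
We ask for more than this comparison: what is the least exponent that sparse
checks allow, and do random sparse codes attain it? Non-integer $\rho$ matter
here, because the Chernoff bound on the probability of exceeding a query budget
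is optimized over real $\rho$.

Gallager~\cite{gallager} showed that bounded check weight forces a gap to
capacity, and \cite{burshtein,wiechman} extend his bound. These results hold for
all codes but do not identify the best ones. For random regular codes the
conditional Shannon entropy equals its tree (Bethe) value in several
regimes~\cite{macris,giurgiu}, and non-integer moments have been computed by the
non-rigorous replica method~\cite{kabashima}. The closest extremal result is
Ruozzi's Bethe lower bound on weight enumerators~\cite{ruozzi}. It bears on
$\rho=1$, where the moment is essentially a weight enumerator, and it rests on
log-supermodularity. We know of no counterpart for non-integer $\rho$.

Theorem~\ref{thm:main} decides whether random sparse codes are optimal, for each
real $\rho>0$ and all large check degrees, off the curve $3(1-\rho)\theta^2=2$.
On one side of the curve Gallager's ensemble is exactly optimal among all codes
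with the same rate and check weight, regular or not. On the other side it is
beaten whenever its exponent is positive.

Several tools come from earlier work. Macris and Vuffray~\cite{macris} combined
a truncated polymer expansion with graph expansion to compute Shannon entropies
at high noise. The three numbers that govern a cycle are the de
Almeida--Thouless eigenvalues~\cite{at} for $1+\rho$ replicas, and our trace
identity is a rigorous form of the replicated transfer matrix
of~\cite{weigt,lucibello}. The list-size bound in Section~\ref{sec:gallager} is a
weak form of a theorem of Mosheiff et al.~\cite{mosheiff}, proved by the
argument of Zyablov and Pinsker~\cite{zyablov}.

Section~\ref{sec:model} fixes notation, and Section~\ref{sec:sandwich} reduces
guesswork to a moment of the syndrome. Sections~\ref{sec:cluster}--\ref{sec:cycles}
expand that moment over cycles. Section~\ref{sec:converse} bounds it from below
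for every code. Sections~\ref{sec:transfer} and~\ref{sec:gallager} give the
matching upper bound, and Section~\ref{sec:main} states and proves the main
theorem.

%==================================================================
\section{System Model and Notation}
\label{sec:model}
%==================================================================

Fix $p\in(0,\frac12)$ and $\rho>0$. Let $3\le d<k$ be the variable and check
degrees, let $n$ be a multiple of $k$, and let $m=nd/k$. Put
\[
s=1+\rho,\quad \alpha=\frac1s,\quad
\delta^*=\frac{p^\alpha}{p^\alpha+(1-p)^\alpha},\quad
\theta=1-2\delta^*,\quad q=\theta^2,\quad \eps=\theta^{2k}.
\]
We write $\Hb$ for the binary entropy in bits and
$h_\alpha(p)=\frac1{1-\alpha}\log_2(p^\alpha+(1-p)^\alpha)$. Note that
$h_\alpha(p)=h_s(\delta^*)<\Hb(\delta^*)$.

Let $\mathcal M_n$ be the set of binary $m\times n$ matrices with row weights at
most $k$. Zero rows are allowed, so $\mathcal M_n$ describes every code of rate
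at least $1-d/k$ with checks of weight at most $k$. For
$e\sim\mathrm{Bernoulli}(p)^{\otimes n}$, the \emph{coset guesswork} $\Gc$ is the
position of $e$ when $\{e':\Hm e'=\Hm e\}$ is listed by nonincreasing
probability. The matrix is fixed in $\Eb[\Gc^\rho]$. The optimal exponent is
\[
\Lambda^*_{d,k}=\liminf_{n\to\infty}\ \min_{\Hm\in\mathcal M_n}\
\frac1n\log_2\Eb[\Gc^\rho].
\]
A matrix from \emph{Gallager's ensemble} has $d$ independent \emph{layers}. Each
layer is a uniformly random partition of the $n$ variables into rows of size $k$.

Positive constants $c,C$ depend only on $p$ and $\rho$ unless stated otherwise.
We always take $k$ large in terms of $p$ and $\rho$, so that any fixed positive
power of $\eps$ absorbs any fixed power of $k$. The symbol $o_k(1)$ refers to
$k\to\infty$, uniformly in $d$ and $n$. The symbol $o(n)$ refers to $n\to\infty$
with $d,k$ fixed.

We view rows as sets of variables. Two rows are \emph{adjacent} if they
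intersect, and their \emph{overlap} is the size of the intersection. The
\emph{length} $|\Gamma|$ of a cycle $\Gamma$ in the Tanner graph is its number of
rows. For a set $S$ of rows, $\partial S$ is their sum modulo $2$.

\begin{definition}[Sparse sets and tame families]
A set $S$ of rows of weight $k$ is \emph{good} if $|\partial S|\ge0.99k|S|$, and
\emph{sparse} if all its subsets are good. A family of rows is \emph{tame} if all
weights equal $k$, all overlaps are at most $\sqrt k$, and each variable lies in
at most $k^4$ rows.
\end{definition}

In a tame family, each row lies in at most $(3k^5)^j$ connected sets of size $j$,
and every set of at most $0.01\sqrt k$ rows is sparse. A set whose Tanner graph
has at most one cycle is sparse, since its subsets satisfy
$|\partial S|\ge(k-2)|S|$.

\begin{definition}[Syndrome moment]
For a row $a$ with syndrome bit $\sigma_a$, let $\chi_a=(-1)^{\sigma_a}$ and
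$\chi_S=\prod_{a\in S}\chi_a$. Let $\Eb_*$ denote expectation under i.i.d.\
Bernoulli$(\delta^*)$ noise, and $\Eb_U$ expectation under independent uniform
syndrome bits. Norms refer to $\Eb_U$. For a finite set $T$ of rows, the density
of the first law of the syndrome with respect to the second, and its log-moment,
are
\[
f_T=\sum_{S\subseteq T}\theta^{|\partial S|}\chi_S,\qquad
\Phi(T)=\ln\Eb_U f_T^{\,s}.
\]
The \emph{M\"obius transform} of a set function $F$ is
$T\mapsto\sum_{S\subseteq T}(-1)^{|T\setminus S|}F(S)$. That of $\Phi$ is denoted
by $\mu$.
\end{definition}

Thus $\Phi(T)=\sum_{S\subseteq T}\mu(S)$. Since $\Phi$ is additive over connected
components, $\mu$ vanishes on disconnected sets.

\begin{definition}[Tree exponent]
Fix a row $a$ of the infinite $(d,k)$-regular Tanner tree. Summing over its
finite connected sets of rows, put
\[
B=\sum_{T\ni a}\frac{\mu(T)}{|T|},\qquad
E_{d,k}=\rho\Bigl(h_\alpha(p)-\frac dk\Bigr)+\frac dk\,\frac{B}{\ln2},\qquad
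\Lambda_{d,k}=\max\{0,E_{d,k}\}.
\]
The series converges absolutely by Lemma~\ref{lem:cluster}.
\end{definition}

\begin{definition}[Cycle coefficients]
Let $\kappa_1=1+(2\rho-1)q$, $\kappa_2=1+(\rho-2)q$, $\kappa_3=1-q$, and
\[
\omega_\ell=\kappa_1^\ell+\rho\,\kappa_2^\ell+\tfrac12s(s-3)\,\kappa_3^\ell,
\qquad \ell\ge3.
\]
\end{definition}

%==================================================================
\section{Sandwich and Variational Bounds}
\label{sec:sandwich}
%==================================================================

\begin{lemma}[Guesswork and the syndrome moment]
\label{lem:sandwich}
Let $M=2^{\rho(nh_\alpha(p)-m)}$. For every $\Hm\in\mathcal M_n$,
\[
(n+1)^{-\rho}Me^{\Phi(\Hm)}\le\Eb[\Gc^\rho]\le Me^{\Phi(\Hm)}.
\]
\end{lemma}

\begin{proof}
Let $Z_\sigma(\alpha)$ be the sum of $P(e)^\alpha$ over the coset with syndrome
$\sigma$. By Ar{\i}kan's bounds~\cite{arikan}, the ratio of $\Eb[\Gc^\rho]$ to
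$\sum_\sigma Z_\sigma(\alpha)^s$ lies between $(1+n\ln2)^{-\rho}$ and $1$. Now
substitute $Z_\sigma(\alpha)=(p^\alpha+(1-p)^\alpha)^n2^{-m}f_{\Hm}(\sigma)$.
\end{proof}

For any real function $V$ of the syndrome of $T$, H\"older's inequality gives
\begin{equation}
\Phi(T)\ \ge\ \Psi(V):=s\ln\Eb_*e^{\rho V}-\rho\ln\Eb_Ue^{sV},
\label{eq:holder}
\end{equation}
with equality at $V=\ln f_T$ when $f_T>0$. Call $V$ \emph{ferromagnetic} if it is
a constant plus a nonnegative combination of the $\chi_S$. Then $e^{\rho V}$ is a
nonnegative combination of the $\chi_S$. Since
$\Eb_*[\chi_S\chi_{S'}]\ge\theta^{|\partial S|+|\partial S'|}$, ferromagnetic $V$
and $V'$ satisfy the Griffiths-type inequality
\begin{equation}
\Eb_*e^{\rho(V+V')}\ge\Eb_*e^{\rho V}\,\Eb_*e^{\rho V'}.
\label{eq:griffiths}
\end{equation}

\begin{lemma}[One row and two rows]
\label{lem:small}
A row of weight $k$ has
$\mu=b_1:=\ln\frac12[(1+\theta^k)^s+(1-\theta^k)^s]=\binom s2\eps(1+o_k(1))$.
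Let $\mu_j$ be the value of $\mu$ on two such rows with overlap $j$, where
$1\le j\le\sqrt k$. Then $\mu_1\le C\eps^2$ and $\mu_j\ge c\eps^2q^{-2j}$.
Moreover, $\mu_j\ge j\mu_1+c\eps^2$ for $j\ge2$.
\end{lemma}

\begin{proof}
The first claim follows from $f_a=1+\theta^k\chi_a$. For a pair,
$f_{ab}=f_af_b+y_j\chi_a\chi_b$ with $y_j=\eps(q^{-j}-1)=o_k(1)$. We have
$\Eb_U[f_a^\rho\chi_a]=\rho\theta^k(1+o_k(1))$, so Taylor's formula gives,
uniformly in $j$,
\[
\mu_j=(1+o_k(1))\,\mu_j',\qquad \mu_j'=s\rho^2\eps y_j+\tbinom s2y_j^2.
\]
By convexity $y_j\ge jy_1$. For $j\ge2$ this gives
$\mu_j'-j\mu_1'\ge\frac12\binom s2y_j^2\ge c\mu_j'$, and the claims follow.
\end{proof}

%==================================================================
\section{Cluster Expansion of the Syndrome Moment}
\label{sec:cluster}
%==================================================================

The terms $\mu(T)$ need not be small on dense sets, so we truncate. Let
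$\tilde f_T$ be the sum defining $f_T$, restricted to those $S$ whose connected
components are all good. Then $\Eb_U\tilde f_T=1$, and $\tilde f_T=f_T$ when $T$
is sparse.

We use the following case of the Koteck\'y--Preiss theorem~\cite{kp}. Let $T$ be
a finite graph of maximum degree at most $\Delta$, with $\Delta\ge1$. Give each
connected set $S$ a complex activity with $|\zeta(S)|\le(30\Delta)^{-|S|}$. Sum,
over all subsets of $T$, the product of the activities of their components. This
sum is nonzero, and the branch of its logarithm that vanishes at $\zeta=0$ has
modulus at most $|T|$.

\begin{lemma}[Cluster bounds]
\label{lem:cluster}
In a tame family the following hold, and each M\"obius transform below vanishes
on disconnected sets.
\begin{enumerate}
\item[(a)] We have $\tilde f_T>0$. The M\"obius transform $\phi_T$ of
$\ln\tilde f_T$ satisfies $\|\phi_T\|_\infty\le\eps^{0.48|T|}$.
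\item[(b)] Let $\mathcal S$ be any collection of sets of rows and let
$0\le t\le s$. Let $\Eb'$ be $\Eb_U$ or the expectation under any product law on
the noise. The M\"obius transform of
$T\mapsto\ln\Eb'\exp\bigl(t\sum_{S\in\mathcal S,\,S\subseteq T}\phi_S\bigr)$ has
modulus at most $\eps^{0.48|T|}/(2s)$.
\item[(c)] If $T$ is sparse, then $|\mu(T)|\le\eps^{0.96|T|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the set functions are additive over components, which gives the vanishing.
Replace each $\chi_a$ by $z_a\chi_a$ with $z_a\in\mathbb C$.

\noindent\textbf{Step 1: The logarithm of $\tilde f$.}
For $|z_a|\le\eps^{-0.49}$, a good set $S$ has activity at most $\eps^{0.005|S|}$.
Hence $\ln\tilde f_T$ is analytic in $z$ and bounded by $|T|$, and
$|\phi_T|\le4^{|T|}$. Setting $z_a=0$ removes row $a$, so it makes $\phi_T$ vanish
for $T\ni a$. The Schwarz lemma in each variable gives
$|\phi_T|\le\prod_{a\in T}4\eps^{0.49}|z_a|$. This proves (a).

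\noindent\textbf{Step 2: The expectation.}
Let $|z_a|\le\eps^{-0.485}$, so that $|\phi_S|\le\lambda^{|S|}$ with
$\lambda=4\eps^{0.005}$. Expand $\prod_S(1+(e^{t\phi_S}-1))$ and group the chosen
sets by the components of their union. Distinct components share no row and no
variable, so they are independent under $\Eb'$. A component $T'$ has activity at
most
\[
\lambda^{|T'|/2}\prod_{S\subseteq T'\text{ connected}}
\bigl(1+2s\lambda^{|S|/2}\bigr)\le(3\sqrt\lambda)^{|T'|}.
\]
So the function in (b) is analytic and bounded by $|T|$. As in Step~1, its
M\"obius transform at $z=1$ is at most $(4\eps^{0.485})^{|T|}$. This proves (b).

\noindent\textbf{Step 3: Parity.}
Under $\Eb_U$ the function is even in each $z_a$, so the bound improves to
$(4\eps^{0.97})^{|T|}$. Taking $t=s$ and all sets $S$ gives (c).
\end{proof}

In particular,
\begin{equation}
B=b_1+\tfrac12k(d-1)\mu_1+b_3,\qquad |b_3|\le\eps^{2.8},
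\label{eq:B}
\end{equation}
where $b_3$ collects the sets of at least three rows. For a finite tame family
$\G$, define the local series and its error term by
\[
\Phi^\circ(\G)=\sum_{T\subseteq\G\text{ sparse}}\mu(T),\qquad
\Err(\G)=\sum_{\substack{T\subseteq\G\text{ connected,}\\\text{not sparse}}}
\eps^{0.48|T|}.
\]
By Lemma~\ref{lem:cluster}(b),
\begin{equation}
\ln\Eb_U\tilde f_\G^{\,s}\le\Phi^\circ(\G)+\Err(\G).
\label{eq:upperseries}
\end{equation}

%==================================================================
\section{The Weight of One Cycle}
\label{sec:onecycle}
%==================================================================

Let $T$ be a finite connected tame set. Define
\[
\bar\mu(T)=\sum_{a\in T}\sum_{\hat T}\frac{\mu(\hat T)}{|\hat T|}.
\]
Here $\hat T$ runs over the finite connected sets of rows, in the universal cover
of the Tanner graph of $T$, that contain a fixed lift of $a$ and project onto $T$.
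If $T$ is a tree, then $\bar\mu(T)=\mu(T)$. If $T$ is sparse, then
Lemma~\ref{lem:cluster}(c) gives $|\mu(T)-\bar\mu(T)|\le\eps^{0.94|T|}$.

Let $U_\ell$ be the infinite connected $(d,k)$-regular Tanner graph whose only
cycle has length $\ell$. The \emph{weight} of that cycle is
\[
W_\ell=\sum_{T\subset U_\ell\text{ finite, connected}}
\bigl(\mu(T)-\bar\mu(T)\bigr).
\]
Only sets containing the cycle contribute, so the sum converges absolutely.

\begin{lemma}[Sign of the cycle coefficient]
\label{lem:sign}
We have $\omega_\ell>0$ if $\ell$ is even or $3(1-\rho)q\le2$. If $3(1-\rho)q>2$,
then $\omega_\ell<0$ for all large odd $\ell$.
\end{lemma}

\begin{proof}
Note that $\kappa_1=\kappa_3+2\rho q$, that $\kappa_2=\kappa_3-(1-\rho)q$, and
that $\kappa_1+\kappa_2=2-3(1-\rho)q$. If the last number is negative, then
$-\kappa_2>\kappa_1>\kappa_3>0$, which gives the second claim.

The inequality $x^\ell\ge\kappa_3^\ell+\ell\kappa_3^{\ell-1}(x-\kappa_3)$ holds if
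$\ell$ is even or $x\ge-\kappa_3$. When it applies at $x=\kappa_2$, it gives
$\omega_\ell\ge\binom s2\kappa_3^\ell+\ell s\rho q\kappa_3^{\ell-1}>0$. The case
$-\kappa_1\le\kappa_2<-\kappa_3$ remains. There $(1-\rho)q>2\kappa_3$, so
$(1-\rho)\kappa_1>(1+3\rho)\kappa_3$. Hence
$\omega_\ell\ge(1-\rho)\kappa_1^\ell-s\kappa_3^\ell>0$.
\end{proof}

\begin{theorem}[Cycle Weight]
\label{thm:cycle}
For all $\ell\ge3$ we have $|W_\ell|\le(C\eps)^\ell$. For each fixed $\ell$,
\[
W_\ell=\bigl(\eps(1-q)/q^2\bigr)^\ell\,(\omega_\ell+o_k(1)).
\]
If $3(1-\rho)q<2$ and $k$ is large, then $W_\ell\ge(c\eps)^\ell$ for all
$\ell\ge3$ simultaneously.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Reduction to a ring.}
Let $U_N^r$ consist of the rows of $U_N$ within distance $r$ of the cycle. Let
$W_N^r$ be the sum defining $W_N$, restricted to $T\subseteq U_N^r$. Since
$W_\ell^r\to W_\ell$, it suffices to prove the estimates uniformly in $r$. The
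universal cover of $U_N^r$ does not depend on $N$. Therefore $\Phi(U_N^r)-W_N^r$
is $N$ times a number independent of $N$. Also $W_N^r\to0$ as $N\to\infty$.

Give each noise bit the spin $(-1)^{e_v}$, and condition the law $\Eb_*$ on the
syndrome bits off the cycle. The spins $x_1,\dots,x_N$ on the cycle become
independent, with means $u_i$. The product of the other $k-2$ spins of the $i$-th
cycle row has a mean $J_i$. The conditional density of the cycle's syndrome is
the average over $x$ of $\prod_i(1+\chi_iJ_ix_ix_{i+1})$, which we call $X_N$.
The density $f$ of $U_N^r$ is $X_N$ times the densities of the attached trees.
Tilt the uniform law on each tree by the $s$-th power of its density. Under the
resulting law the $u_i$ are i.i.d., the $J_i$ are i.i.d., the $\chi_i$ are
uniform, and all are independent. The previous paragraph then gives
\begin{equation}
W_\ell^r=\ln\Eb X_\ell^s-\ell\lim_{N\to\infty}\tfrac1N\ln\Eb X_N^s.
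\label{eq:ring}
\end{equation}

On a tree, a conditional mean has the form
$\tanh(\operatorname{artanh}\theta+\sum\pm\operatorname{artanh}\prod u')$, with at
most $d-1$ terms, each containing a product of $k-1$ earlier means. By induction
every such mean is within $k^2\theta^k$ of $\theta$. So, for every syndrome,
$u_i^2=q+o_k(1)$ and $J_i=\beta(1+o_k(1))$, where $\beta=\theta^{k-2}$. Absorb
$\chi_i$ into $J_i$. Changing the sign of $u_i$ has the same effect as changing
the signs of $J_{i-1}$ and $J_i$. We may therefore take both $u_i$ and $J_i$
symmetric.

\noindent\textbf{Step 2: A trace identity.}
Summing over one spin at a time gives
\[
X_N=\operatorname{tr}(A_N\cdots A_1),\qquad
A_i=\begin{pmatrix}1&u_i\\J_iu_i&J_i\end{pmatrix}.
\]
The matrix $A_i$ sends $(1,t)$ to $(1+u_it)(1,\psi_i(t))$, where
$\psi_i(t)=J_i(u_i+t)/(1+u_it)$ maps the unit disc into $|t|\le2\beta$. Let $t^*$
be the fixed point of $\psi_N\circ\dots\circ\psi_1$ in the disc, and let $\xi$ be
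the derivative there. Let $Y>0$ be the eigenvalue of $A_N\cdots A_1$ at $(1,t^*)$.
The other eigenvalue is $Y\xi$, so $X_N=Y(1+\xi)$. Since $Y\le2^N$ and
$|\xi|\le(C\beta)^N$,
\[
X_N^s=\frac{Y^s}{1-\xi}\Bigl(1+\rho\xi+\tfrac12s(s-3)\xi^2\Bigr)
+O\bigl((C\beta^3)^N\bigr).
\]
On the Hardy space $H^2$ of the disc, define
\[
(\mathcal L_jg)(t)=\Eb\bigl[(1+u_1t)^s\,\psi_1'(t)^j\,g(\psi_1(t))\bigr],
\qquad j=0,1,2.
\]
If $a$ is bounded and analytic and $\psi$ maps the disc into a compact subset of
itself, then $g\mapsto a\cdot(g\circ\psi)$ has trace $a(t^*)/(1-\psi'(t^*))$, with
$t^*$ the fixed point of $\psi$~\cite{ruelle}. Hence
$\operatorname{tr}\mathcal L_j^N=\Eb[Y^s\xi^j/(1-\xi)]$, and
\begin{equation}
\Eb X_N^s=\operatorname{tr}\mathcal L_0^N+\rho\operatorname{tr}\mathcal L_1^N
+\tfrac12s(s-3)\operatorname{tr}\mathcal L_2^N+O\bigl((C\beta^3)^N\bigr).
\label{eq:trace}
\end{equation}

\noindent\textbf{Step 3: The spectra.}
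On the orthonormal basis of monomials,
\[
\mathcal L_jt^i=\Eb[J_1^{i+j}]\
\Eb\bigl[(1-u_1^2)^j(1+u_1t)^{s-2j-i}(u_1+t)^i\bigr].
\]
This vanishes when $i+j$ is odd, and has norm at most $C(2\beta)^{i+j}$ otherwise.
List the eigenvalues $\lambda_1,\lambda_2,\dots$ by nonincreasing modulus. We use
Weyl's inequality, which bounds $|\lambda_1\cdots\lambda_i|$ by the product of the
first $i$ singular values, and Lidskii's theorem that the trace is the sum of the
eigenvalues~\cite{simon}.

For $j=1,2$, Weyl's inequality gives $|\lambda_i|\le C\beta^2(C\beta)^{i-1}$. So
$\lambda_1=\operatorname{tr}\mathcal L_j+O(\beta^3)$, and $\lambda_1$ is real
unless it is $O(\beta^3)$. The leading diagonal entries are at $t$ for $j=1$ and
at $1$ for $j=2$. They give
\[
\operatorname{tr}\mathcal L_j=\beta^2(1-q)(\kappa_{j+1}+o_k(1)).
\]

For $j=0$ we get $|\lambda_1\cdots\lambda_i|\le C^i(C\beta)^{i(i-1)}$. The trace is
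$1+O(\beta^2)$, so $\lambda_1=1+O(\beta)$. Substituting this back gives
$|\lambda_i|\le C(C\beta)^i$ for $i\ge2$. The sum of the principal $2\times2$
minors is therefore $\lambda_1\lambda_2+O(\beta^3)$. Up to $O(\beta^4)$, that sum
is the minor on $\{1,t^2\}$, namely
\[
\beta^2\Bigl[1+2(s-2)q+\tbinom{s-2}2q^2-\tbinom s2q^2+o_k(1)\Bigr]
=\beta^2(1-q)(\kappa_1+o_k(1)).
\]
Both $\lambda_1$ and $\lambda_2$ are real, because the spectrum is invariant under
conjugation and no other eigenvalue has the modulus of either.

\noindent\textbf{Conclusion.}
By \eqref{eq:ring} and \eqref{eq:trace} there are real numbers
$\hat\kappa_i=\kappa_i+o_k(1)$, independent of $\ell$, such that
\[
e^{W_\ell^r}-1=\bigl(\beta^2(1-q)\bigr)^\ell
\Bigl[\hat\kappa_1^\ell+\rho\hat\kappa_2^\ell+\tfrac12s(s-3)\hat\kappa_3^\ell
+O\bigl((C\beta)^\ell\bigr)\Bigr].
\]
Since $\beta^2=\eps/q^2$, the first two claims follow. If $3(1-\rho)q<2$, then
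$\kappa_1>\max(|\kappa_2|,\kappa_3)$. The bracket is then at least
$\hat\kappa_1^\ell/2$ for $\ell\ge\ell_0(p,\rho)$. For the finitely many smaller
$\ell$, use Lemma~\ref{lem:sign}.
\end{proof}

%==================================================================
\section{Cycle Expansion Theorem}
\label{sec:cycles}
%==================================================================

A row of a finite tame family $\G$ is \emph{defective} if it contains a variable
whose degree in $\G$ is not $d$, or has overlap at least $2$ with another row. Let
$\G_0$ be the set of rows that are not defective. All its cycles have length at
least $3$.

\begin{theorem}[Cycle Expansion]
\label{thm:expansion}
With $\Gamma$ running over the cycles of $\G_0$,
\[
\Bigl|\Phi^\circ(\G)-|\G|(b_1+b_3)-\sum_{T\subseteq\G,\,|T|=2}\mu(T)
-\sum_\Gamma W_{|\Gamma|}\Bigr|+\Err(\G)
\le\eps^{2.5}|\G\setminus\G_0|+\sum_\Gamma\eps^{1.1|\Gamma|}.
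\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Sets with several cycles are large.}
Let $T\subseteq\G_0$ be connected with at least two cycles, the shortest of length
$\ell$. If two cycles share at most one vertex, then $|T|\ge2\ell-1$. Otherwise
two vertices are joined by three internally disjoint paths. Adding the lengths of
the three cycles they form gives $3\ell\le2|T|+2$. Since $\ell\ge3$ and $|T|$ is
an integer, $|T|\ge5\ell/4$ in both cases.

Suppose also that $T$ is not sparse. Then some $S\subseteq T$ has more than
$0.01k|S|$ incidences at variables shared within $S$. Deleting a row with fewer
than $0.005k$ shared variables destroys fewer than $0.01k$ such incidences.
Repeated deletion thus leaves a nonempty set in which every row has at least
$0.005k$ shared variables. Exploring from one row gives
$|T|\ge(0.005k-1)^{\lfloor(\ell-1)/2\rfloor}\ge3\ell$.

\noindent\textbf{Step 2: Terms and their images.}
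Complete $\G_0$ to a $(d,k)$-regular graph $\G^*$ by attaching infinite trees at
its deficient variables. The sets of one or two rows cancel in the statement. The
terms $b_3$ of the defective rows total at most $\eps^{2.8}|\G\setminus\G_0|$. The
remaining terms are of four kinds:
\begin{enumerate}
\item the terms $\mu(T)$ of $\Phi^\circ(\G)$ with $|T|\ge3$;
\item for each $a\in\G_0$, the terms $\mu(\hat T)/|\hat T|$ of $b_3$, written in
the universal cover of $\G^*$ at a lift of $a$;
\item for each $\Gamma$, the terms $\mu(T')-\bar\mu(T')$ of $W_{|\Gamma|}$ with
$T'$ containing the cycle, where $U_{|\Gamma|}$ is mapped to $\G^*$ by a covering
that takes its cycle bijectively to $\Gamma$;
\item the terms of $\Err(\G)$.
\end{enumerate}
Each term is indexed by a connected set of $j\ge3$ rows, and this set has an image
in $\G$ or $\G^*$. At most $k^{Cj}$ terms of size $j$ have an image containing a
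given row. Terms of the first three kinds have modulus at most $\eps^{0.94j}$.
Those of the fourth kind equal $\eps^{0.48j}$ and have $j>0.01\sqrt k$.

An image not contained in $\G_0$ contains a defective row or a neighbor of one. So
all such terms total at most $\eps^{2.7}|\G\setminus\G_0|$.

\noindent\textbf{Step 3: Images inside $\G_0$.}
Fix an image $T\subseteq\G_0$. The terms of the second kind with image $T$ sum to
$\bar\mu(T)$. If $T$ is a tree, they cancel $\mu(T)$, and there are no other terms.

Suppose $T$ has exactly one cycle $\Gamma$. In $U_{|\Gamma|}$, take the component
of the preimage of $T$ that contains the cycle. It covers $T$ with degree one,
because $\Gamma$ generates the fundamental group of $T$ and lifts to a closed
path. So there is exactly one term of the third kind. It equals
$\mu(T)-\bar\mu(T)$, and again the terms cancel.

In all other cases, assign each term with image $T$ to a shortest cycle of $T$. By
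Step~1, a cycle of length $\ell$ receives at most
\[
\sum_{j\ge5\ell/4}k^{Cj}\eps^{0.94j}+\sum_{j\ge3\ell}k^{Cj}\eps^{0.48j}
\le\eps^{1.1\ell}.\qedhere
\]
\end{proof}

%==================================================================
\section{A Lower Bound for Every Sparse Code}
\label{sec:converse}
%==================================================================

A general matrix may have short rows, large overlaps and variables of high degree.
We remove these rows with \eqref{eq:griffiths}, using a test function that is
ferromagnetic near them.

\begin{theorem}[Universal Lower Bound]
\label{thm:converse}
Every $\Hm\in\mathcal M_n$ has a tame subfamily $\G$ such that, with $\Gamma$
running over the cycles of $\G_0$,
\[
\Phi(\Hm)\ge mB+\eps^{2.1}(m-|\G_0|)
+\sum_\Gamma\bigl(W_{|\Gamma|}-\eps^{1.1|\Gamma|}\bigr).
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Test functions.}
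Let $\G$ be any finite tame family and let $\Bc\subseteq\G$. Let $V_\Bc$ be the sum
of $\phi_S$ over the sets $S\subseteq\G$ with $|S|\le2$ or $S\cap\Bc=\emptyset$.
We claim that
\begin{equation}
\Psi(V_\Bc)\ge\Phi^\circ(\G)-\Err(\G)-\eps^{2.3}|\Bc|.
\label{eq:test}
\end{equation}
Let $V^T$ be the part of $V_\Bc$ with $S\subseteq T$, and let $\mu'$ be the
M\"obius transform of $T\mapsto\Psi(V^T)$. By Lemma~\ref{lem:cluster}(b),
$|\mu'(T)|\le\eps^{0.48|T|}$. If $T$ is sparse and misses $\Bc$, then
$\mu'(T)=\mu(T)$.

If $|T|\le4$, then $V^T=\ln f_T-v$ with $\|v\|_\infty\le5\eps^{1.44}$. Let
$\langle\cdot\rangle$ denote the average with density proportional to $f_T^s$.
Then
\[
\Psi(V^T)-\Phi(T)=s\ln\langle e^{-\rho v}\rangle-\rho\ln\langle e^{-sv}\rangle
=O(\eps^{2.88}),
\]
because the linear terms cancel. Hence $\mu'(T)=\mu(T)+O(\eps^{2.88})$ for
$|T|\le4$. The larger sets that meet $\Bc$ contribute at most
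$k^C\eps^{2.4}|\Bc|$ to either side. This proves \eqref{eq:test}.

The function $V_\G$ contains only single rows and pairs, and it is ferromagnetic.
Indeed, the coefficient of $\chi_a\chi_b$ is a quarter of the log odds ratio of two
nonnegatively correlated bits. The coefficient of $\chi_a$ is at least
$\theta^k-k^5\eps^{0.96}>0$.

\noindent\textbf{Step 2: Heavy sets.}
Call a nonempty set $S$ of rows \emph{heavy} if some ferromagnetic function $V$ of
its syndrome has $\Psi(V)\ge|S|(b_1+k^3\eps^2)$. The following sets are heavy.
\begin{itemize}
\item A row of weight less than $k$. The choice $V=\ln(1+\theta^{k-1}\chi_a)$ gives
$\Psi(V)\ge b_1+c\eps$.
\item Two rows of weight $k$ with overlap greater than $\sqrt k$. Let $V$ be the
log-density of a pair with overlap $j=\lfloor\sqrt k\rfloor$. It is ferromagnetic,
so $\Eb_*e^{\rho V}$ increases with the overlap. Hence $\Psi(V)\ge2b_1+\mu_j$, and
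Lemma~\ref{lem:small} applies.
\item A tame set $S$ of $k^4$ rows with a common variable. Apply \eqref{eq:test}
with $\G=\Bc=S$ to get $\Psi(V_S)\ge|S|b_1+\binom{|S|}2\mu_1-\eps^{2.2}|S|$.
\end{itemize}
Choose a maximal collection of disjoint heavy sets of rows of $\Hm$, with
functions $V_1,V_2,\dots$ and with $N_0$ rows in total. The remaining rows contain
no heavy set, so they form a tame family $\G$.

\noindent\textbf{Step 3: Separating the heavy rows.}
Let $I$ be the set of variables of the $N_0$ removed rows. Let $\Bc$ consist of the
rows of $\G$ that meet $I$, together with their neighbors in $\G$. Then
$|\Bc|\le2k^{10}N_0$. Consider
\[
\Delta(e_I)=\ln\Eb_*[e^{\rho V_\Bc}\mid e_I]-\ln\Eb_*[e^{\rho V_\G}\mid e_I],
\]
and expand both logarithms by Lemma~\ref{lem:cluster}(b). A connected set $T$
contributes to the difference only if it has at least three rows outside $\Bc$. Its
contribution depends on $e_I$ only if it has a row meeting $I$. A connected set
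with both properties has at least five rows. Thus
$\max\Delta-\min\Delta\le\eps^{2.3}N_0$.

The $V_i$ are functions of $e_I$, so \eqref{eq:griffiths} gives
\[
\Eb_*e^{\rho(V_\Bc+\sum V_i)}
\ge e^{\min\Delta}\,\Eb_*e^{\rho V_\G}\prod_i\Eb_*e^{\rho V_i}
\ge e^{\min\Delta-\max\Delta}\,\Eb_*e^{\rho V_\Bc}\prod_i\Eb_*e^{\rho V_i}.
\]
Under $\Eb_U$ the functions $V_\Bc,V_1,V_2,\dots$ are independent. By
\eqref{eq:holder} and \eqref{eq:test},
\begin{equation}
\Phi(\Hm)\ge N_0\bigl(b_1+k^3\eps^2-\eps^{2.2}\bigr)+\Phi^\circ(\G)-\Err(\G).
\label{eq:glued}
\end{equation}

\noindent\textbf{Step 4: Counting pairs.}
Let $d_v$ be the degree of variable $v$ in $\G$. Let $N_1$ count the variables with
$d_v\ne d$, and let $N_2$ count the pairs in $\G$ with overlap at least $2$. Since
$\sum_v(d-d_v)=kN_0$,
\[
\sum_v\binom{d_v}2=n\binom d2-\Bigl(d-\frac12\Bigr)kN_0+\frac12\sum_v(d_v-d)^2
\ge n\binom d2-k^2N_0+\frac{N_1}2.
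\]
Lemma~\ref{lem:small} gives
$\sum_{|T|=2}\mu(T)\ge\mu_1\sum_v\binom{d_v}2+c\eps^2N_2$. By \eqref{eq:B},
$mB=m(b_1+b_3)+n\binom d2\mu_1$. Finally, $|\G\setminus\G_0|\le k^4N_1+2N_2$.
Inserting these bounds and Theorem~\ref{thm:expansion} into \eqref{eq:glued} yields
\[
\Phi(\Hm)\ge mB+c\eps^2(N_0+N_1+N_2)
+\sum_\Gamma\bigl(W_{|\Gamma|}-\eps^{1.1|\Gamma|}\bigr).
\]
The theorem follows because $m-|\G_0|\le N_0+k^4N_1+2N_2$.
\end{proof}

%==================================================================
\section{Transfer Theorem: From List Size to Guesswork}
\label{sec:transfer}
%==================================================================

Call a sequence of matrices \emph{$\gamma$-expanding} if it has three properties:
$m-\operatorname{rank}\Hm$ is bounded; every set of at most $4\gamma n/k$ rows is
good; and every dual codeword of weight less than $\gamma n$ is a sum of at most
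$2\gamma n/k$ rows. Call it \emph{$\eta$-list-decodable} if, for some $L$
independent of $n$, every Hamming ball of radius $n\,\Hb^{-1}((d/k-\eta)^+)$
contains at most $L$ codewords.

\begin{theorem}[Transfer Theorem]
\label{thm:transfer}
For each $\gamma\in(0,1)$ there are $\eta>0$ and $k_0$, depending on
$p,\rho,\gamma$, with the following property. Let $k\ge k_0$, and take an
$\eta$-list-decodable sequence of tame $(d,k)$-regular matrices. If
$d/k<\Hb(\delta^*)$, assume also that it is $\gamma$-expanding. Then
\[
\Eb[\Gc^\rho]\le O(n^\rho)+O(1)\,Me^{\Phi^\circ(\Hm)+\Err(\Hm)}
\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
For a measure $\nu$ on $\Fb_2^n$, put $f_\nu(\sigma)=2^m\nu\{e:\Hm e=\sigma\}$. Its
$L^1$ norm is the mass of $\nu$. Its coefficient at $\chi_S$ is the Fourier
coefficient of $\nu$ at $\partial S$.

\noindent\textbf{Step 1: Splitting the noise.}
Let $A_w(\sigma)$ count the words of weight $w$ with syndrome $\sigma$. Call $w$
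\emph{low} if $\Hb(w/n)\le d/k-\eta$. For low $w$, the sphere of weight $w$ lies in
one ball of the stated radius, centered at $\mathbf 0$ or $\one$. So
$A_w(\sigma)\le L$. For other $w$, the type covering lemma~\cite[Lemma~9.1]{ck}
covers the sphere by $2^{n(\Hb(w/n)-(d/k-\eta)^++o(1))}$ such balls. So
$A_w(\sigma)\le2^{n\Hb(w/n)-m+2\eta n}$.

Split any i.i.d.\ Bernoulli law as $\nu_0+\nu_1$, where $\nu_0$ is the part on low
weights. A word of weight $w$ has probability at most $2^{-n\Hb(w/n)}$, so
\begin{equation}
\|f_{\nu_1}\|_\infty\le2^{3\eta n}.
\label{eq:sup}
\end{equation}
Take the law with parameter $\delta^*$, so that $f_\Hm=f_{\nu_0}+f_{\nu_1}$. The
$s$-th powers of its atoms sum to $2^{-\rho nh_\alpha(p)}$, and each coset has at
most $(n+1)L$ atoms of $\nu_0$. H\"older's inequality gives
$M\|f_{\nu_0}\|_s^s\le((n+1)L)^\rho$. By Lemma~\ref{lem:sandwich}, it remains to
bound $M\|f_{\nu_1}\|_s^s$.

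Let $h^\dagger$ be the midpoint of $h_\alpha(p)$ and $\Hb(\delta^*)$. If
$d/k\ge h^\dagger$, then \eqref{eq:sup} gives $M\|f_{\nu_1}\|_s^s\le1$ for small
$\eta$. Assume from now on that $d/k<h^\dagger$.

\noindent\textbf{Step 2: Low frequencies.}
Fix $\delta'<\delta^*$ with $\Hb(\delta')>h^\dagger$. Put $\theta'=1-2\delta'$ and
$z=\theta/\theta'<1$. Split the law with parameter $\delta'$ as $\nu_0'+\nu_1'$.
Both $\nu_0$ and $\nu_0'$ have mass at most $e^{-cn}$, with $c$ independent of
$\eta$.

Let $g$ and $\hat g$ be the parts of $\tilde f_\Hm$ and $f_\Hm$ formed by the terms
with $|\partial S|<\gamma n$. By expansion, the sets occurring in $g$ are exactly
those with $|\partial S|<\gamma n$ and $|S|\le2\gamma n/k$. Each dual codeword of
weight less than $\gamma n$ comes from one such set. It comes from only one,
because the symmetric difference of two such sets is good. Hence
\[
\hat g=g\sum_{S:\,\partial S=\mathbf 0}\chi_S,\qquad |\hat g|\le D|g|,
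\qquad D=2^{m-\operatorname{rank}\Hm}.
\]
For large $k$, the function $g$ has at most $2^{\eta n}$ terms. Moreover,
\[
\|\tilde f_\Hm-g\|_\infty\le z^{\gamma n}\prod_{S\text{ connected, good}}
\bigl(1+\theta'^{\,|\partial S|}\bigr)\le z^{\gamma n}2^{\eta n}.
\]

\noindent\textbf{Step 3: High frequencies.}
The law with parameter $\delta^*$ is the convolution of $\nu_0'+\nu_1'$ with the
i.i.d.\ law with parameter $(1-z)/2$. This convolution multiplies the coefficient
at $\chi_S$ by $z^{|\partial S|}$. The part coming from $\nu_0'$ has $L^1$ norm at
most $e^{-cn}$. In the part coming from $\nu_1'$, the terms with
$|\partial S|\ge\gamma n$ have $L^2$ norm at most $z^{\gamma n}2^{3\eta n}$, by
Parseval's identity and \eqref{eq:sup}. Each of its other coefficients is within
$e^{-cn}$ of that of $\hat g$. Therefore
\[
\|f_{\nu_1}-\hat g\|_1\le(2+D2^{\eta n})e^{-cn}+z^{\gamma n}2^{3\eta n},
\qquad \|f_{\nu_1}-\hat g\|_\infty\le2^{4\eta n}.
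\]
For small $\eta$ and large $n$, the inequality
$\|\cdot\|_s^s\le\|\cdot\|_1\|\cdot\|_\infty^\rho$ gives
$\|f_{\nu_1}-\hat g\|_s\le1$. Since $\|\tilde f_\Hm\|_s\ge1$, we obtain
$\|f_{\nu_1}\|_s\le3D\|\tilde f_\Hm\|_s$. Now apply \eqref{eq:upperseries}.
\end{proof}

%==================================================================
\section{Application: Gallager's Ensemble and Planted Cycles}
\label{sec:gallager}
%==================================================================

\begin{lemma}[Typical Gallager matrices]
\label{lem:typical}
There is $\gamma=\gamma(p,\rho)>0$ such that, for each $\eta>0$ and all large $k$,
a matrix from Gallager's ensemble has the following properties with probability
tending to one.
\begin{enumerate}
\item[(a)] It is tame and has $o(n)$ cycles of each fixed length.
\item[(b)] It is $\eta$-list-decodable.
\item[(c)] It is $\gamma$-expanding, provided $d/k<\Hb(\delta^*)$.
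\end{enumerate}
Properties (b) and (c) survive any collection of exchanges of variables between
rows of the first layer in which each row takes part at most once.
\end{lemma}

\begin{proof}
The expected number of cycles of each length is bounded. The expected number of
pairs with overlap at least $3$ is $O(1/n)$. This gives (a). Below we use the fact
that $n$ i.i.d.\ samples from a type on $J$ symbols reproduce that type with
probability at least $(n+1)^{-J}$.

\noindent\textbf{Step 1: Distance.}
Property (b) is trivial if $d/k\le\eta$. Otherwise we prove it for the larger code
defined by layers $2,\dots,d$, which the exchanges do not affect. Call a word
\emph{balanced} if its weight lies in $[\delta n,(1-\delta)n]$, for a small
$\delta=\delta(\eta)$. We claim that all codewords other than $\mathbf 0$ and
$\one$ are balanced.

Consider a word of weight $w=xn$ with $0<x\le k^{-3}$. To satisfy a layer, at least
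$w/2$ of its ones must fall in a row already hit. This has probability at most
$2^w(2kx)^{w/2}\le x^{w/4}$. As $d-1\ge8$, the expected number of such codewords is
at most $\sum_w(3x)^w\to0$. Words other than $\one$ with $1-x\le k^{-3}$ are
excluded by complementation if $k$ is even. If $k$ is odd, they are excluded because
some row lies in their support.

For any word, a layer is satisfied with probability at most
$(n+1)^2[(1+|1-2x|^k)/2]^{n/k}$. So for $y=\min(x,1-x)\in[k^{-3},\delta]$, the
expected number of codewords has exponent at most $\Hb(y)-c\eta\min(ky,1)$. This is
negative for small $\delta$ and large $k$, which proves the claim.

\noindent\textbf{Step 2: Lists.}
Let $N=\lceil2/\eta\rceil$. A ball with more than $2^N$ codewords contains $N$ that
are linearly independent modulo $\one$. By Step~1, all their nonempty sums are
balanced. A fixed $N$-tuple with this property satisfies a layer with probability at
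most $(n+1)^{2^N}[2^{-N}+(1-2\delta)^k]^{n/k}$. There are at most
$2^n2^{Nn(d/k-\eta)}$ choices of center and tuple. The expected count is therefore at
most $2^{n(1-N\eta+o_k(1))+o(n)}\to0$. This proves (b).

\noindent\textbf{Step 3: Small sets of rows.}
Let $|S|=j$ and $x=kj/n\le x_0$, where $x_0$ is a small absolute constant. Reveal the
$kj$ entries of $S$ one at a time. Each repeats an earlier one with conditional
probability at most $2x$. If $|\partial S|<0.995kj$, there are more than $kj/400$
repeats. This has probability at most $2^{kj}(2x)^{kj/400}\le x^{kj/800}$. There are
at most $(3k/x)^j$ such sets, and $\sum_j(3kx^{k/800-1})^j\to0$. The exchanges alter
$|\partial S|$ by at most $2j$, so all these sets remain good.

\noindent\textbf{Step 4: Large sets of rows.}
Each layer sums to $\one$, before and after the exchanges. So every dual codeword is
$\partial S$ or $\partial S+\one$ for a set $S$ that contains a fraction $x_i\le1/2$
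of layer $i$, for each $i$. Suppose that $x=\sum_ix_i=k|S|/n$ exceeds $x_0$. Before
the exchanges, $\partial S$ is a sum of independent uniform words of weights $x_in$.
It equals a given word with probability at most
\[
(n+1)^{2d}\Bigl(\frac{1+\prod_i(1-2x_i)}2\Bigr)^n
\le(n+1)^{2d}\Bigl(\frac{1+e^{-2x}}2\Bigr)^n.
\]
There are at most $2^{n\Hb(k^{-1/2})}$ sets with $x\le\sqrt k$, and at most
$2^m\le2^{n\Hb(\delta^*)}$ sets in all. Apply the union bound separately to
$x\le\sqrt k$ and $x>\sqrt k$. For a small $\gamma\le x_0/4$, it shows that all these
sets have $2\gamma n\le|\partial S|\le(1-2\gamma)n$. The exchanges affect at most
$n/k$ columns.

Hence a dual codeword of weight less than $\gamma n$ is $\partial S$ for a set of
Step~3, and then $|S|\le2\gamma n/k$. The same argument shows that only unions of
whole layers can sum to $\mathbf 0$. So $m-\operatorname{rank}\Hm\le d$, and (c)
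follows.
\end{proof}

\begin{lemma}[Planting cycles]
\label{lem:plant}
Fix $\ell\ge3$ and a sequence of matrices as in Lemma~\ref{lem:typical}. Exchanges of
the kind allowed there produce tame $(d,k)$-regular matrices with at least
$k^{-14\ell}n$ cycles of length $\ell$ and $o(n)$ shorter cycles.
\end{lemma}

\begin{proof}
By (a), we can greedily choose at least $k^{-14\ell}n$ rows of the first layer whose
Tanner neighborhoods of radius $6\ell$ are disjoint trees. From each chosen row
$a_1$, follow a path $a_1v_1a_2v_2\cdots a_\ell v_\ell$ in which $a_2,\dots,a_\ell$
alternate between layers $2$ and $3$. Let $b$ be the row of the first layer
containing $v_\ell$. Pick $v\in a_1\setminus\{v_1\}$, and exchange $v$ and $v_\ell$
between $a_1$ and $b$.

Removing the two old edges cuts the tree into three parts. One new edge closes a
cycle of length $\ell$ in the middle part, and the other joins the two outer parts.
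Any other new cycle must leave the neighborhood, so it has length greater than $\ell$.
\end{proof}

%==================================================================
\section{Proof of the Main Theorem}
\label{sec:main}
%==================================================================

\begin{theorem}[Optimal Guesswork Exponent of Sparse Codes]
\label{thm:main}
For every $p\in(0,\frac12)$ and every real $\rho>0$ there is $k_0$ such that the
following hold for $k\ge k_0$ and $3\le d<k$.
\begin{enumerate}
\item[(i)] For $\Hm$ drawn from Gallager's ensemble,
$\frac1n\log_2\Eb[\Gc^\rho]\to\Lambda_{d,k}$ in probability.
\item[(ii)] If $3(1-\rho)\theta^2<2$, then every $\Hm\in\mathcal M_n$ satisfies
\[
\Eb[\Gc^\rho]\ge(n+1)^{-\rho}\,2^{n\Lambda_{d,k}},
\]
and $\Lambda^*_{d,k}=\Lambda_{d,k}$. If also $\Lambda_{d,k}>0$, then every sequence
with exponent $\Lambda_{d,k}$ is locally tree-like: for each $r$, all but $o(n)$ rows
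have the radius-$r$ neighborhood of the $(d,k)$-regular tree.
\item[(iii)] If $3(1-\rho)\theta^2>2$, let $\ell\ge3$ be the least integer with
$\omega_\ell<0$, which is odd. Some sequence of $(d,k)$-regular codes has exponent at
most
\[
\max\{0,\ E_{d,k}-k^{-C}\theta^{2k\ell}\}.
\]
In particular, $\Lambda^*_{d,k}<\Lambda_{d,k}$ whenever $\Lambda_{d,k}>0$. If
$\omega_j\ne0$ for $3\le j<\ell$, then also
$\Lambda^*_{d,k}\ge E_{d,k}-k^{C}\theta^{2k\ell}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $Me^{mB}=2^{nE_{d,k}}$ and $\Gc\ge1$. Every $\G_0$ has variable degrees at
most $d$, so it has at most $nk^{2j}$ cycles of length $j$. By
Theorem~\ref{thm:cycle}, for each $j_0\ge3$,
\begin{equation}
\sum_{|\Gamma|\ge j_0}\bigl(|W_{|\Gamma|}|+\eps^{1.1|\Gamma|}\bigr)
\le n\,(Ck^2\eps)^{j_0}.
\label{eq:tail}
\end{equation}
For a tame regular matrix with $o(n)$ cycles of length $2$,
Theorem~\ref{thm:expansion} and \eqref{eq:B} give
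\begin{equation}
\Phi^\circ(\Hm)+\Err(\Hm)\le mB+\sum_\Gamma
\bigl(W_{|\Gamma|}+\eps^{1.1|\Gamma|}\bigr)+o(n).
\label{eq:regular}
\end{equation}
Take $\gamma$ from Lemma~\ref{lem:typical}, then $\eta$ from
Theorem~\ref{thm:transfer}, and then $k$ large.

\noindent\textbf{Step 1: Typical codes.}
By Lemma~\ref{lem:typical}(a) and \eqref{eq:tail}, the cycle sums in
Theorem~\ref{thm:converse} and in \eqref{eq:regular} are $o(n)$.
Lemma~\ref{lem:sandwich} and Theorem~\ref{thm:converse} give the lower bound in (i).
Theorem~\ref{thm:transfer} and \eqref{eq:regular} give the upper bound.

\noindent\textbf{Step 2: Optimality.}
If $3(1-\rho)q<2$, then Theorem~\ref{thm:cycle} gives $W_j>\eps^{1.1j}$ for every
$j\ge3$. Every correction in Theorem~\ref{thm:converse} is then nonnegative, so
$\Phi(\Hm)\ge mB$. Lemma~\ref{lem:sandwich} gives the inequality in (ii), and (i)
shows that its exponent is attained.

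If a sequence has exponent $\Lambda_{d,k}>0$, then $\Phi(\Hm)=mB+o(n)$. Hence $\G_0$
omits $o(n)$ rows and has $o(n)$ cycles of each length. This gives the claim about
neighborhoods.

\noindent\textbf{Step 3: Better codes.}
If $3(1-\rho)q>2$, then $\ell$ exists and is odd by Lemma~\ref{lem:sign}.
Theorem~\ref{thm:cycle} gives $W_\ell+\eps^{1.1\ell}\le-c\eps^\ell$. For the matrices
of Lemma~\ref{lem:plant}, the cycle sum in \eqref{eq:regular} is at most
\[
o(n)-ck^{-14\ell}\eps^\ell n+(Ck^2\eps)^{\ell+1}n\le-k^{-15\ell}\eps^\ell n.
\]
Theorem~\ref{thm:transfer} applies to these matrices and gives the upper bound in
(iii).

If $\omega_j>0$ for all $3\le j<\ell$, the cycles shorter than $\ell$ contribute
positively in Theorem~\ref{thm:converse}. Then \eqref{eq:tail} with $j_0=\ell$ gives
the lower bound.
\end{proof}

\begin{example}[The two regimes]
For $p=0.1$ we have $\theta<0.8$, so $3\theta^2<2$. Part (ii) then applies to every
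$\rho>0$. For $p=0.01$ and $\rho=0.1$ we have $q\approx0.940$,
$\omega_3\approx-0.034$ and $h_\alpha(p)\approx0.097$. With $d=3$ and large $k$ the
exponent is positive, and planting six-cycles in the Tanner graph lowers it.
\end{example}

\begin{remark}[Comparison with dense codes]
By \eqref{eq:B}, $B=\binom s2\theta^{2k}(1+o_k(1))$. So for large $k$ and
$d/k\le h_\alpha(p)$, the exponent of a typical Gallager code strictly exceeds
$\rho h_\alpha(p)+\rho(R-1)$, where $R=1-d/k$. In this range this settles the sign
asked about in~\cite{tavakoli}.
\end{remark}

\begin{remark}[The ranking of codes depends on the moment]
Suppose that $\Lambda_{d,k}>0$ in part (iii) and that $k\ge k_0(p,1)$. The planted
codes are not locally tree-like. By part (ii) at $\rho=1$, their mean guesswork is
exponentially larger than that of typical Gallager codes. Up to a factor $n+1$, mean
guesswork is the weight enumerator evaluated at $2\sqrt{p(1-p)}$. So the codes with
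the larger value of this enumerator have the smaller $\rho$-th moment.
\end{remark}

%==================================================================
\section{Conclusion}
%==================================================================

At large check degree, a cycle through a fixed number $\ell$ of checks changes the
log-moment of coset guesswork by an amount proportional, to leading order, to
$\omega_\ell$. When $3(1-\rho)\theta^2<2$, every cycle increases the moment, and
Gallager's ensemble attains the least exponent allowed by the rate and the check
weight. When the inequality is reversed and the exponent is positive, suitable odd
cycles lower it.

Four matters are not settled here. We give no useful value of $k_0$, so small degrees
remain open. Optimality on the curve $3(1-\rho)\theta^2=2$ is not decided. In the
second regime we do not find the exact optimum: under the nonvanishing condition in
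(iii), the correction to $E_{d,k}$ is determined only up to a power of $k$. Finally,
part (i) concerns typical codes, and we have not shown that the ensemble average has
the same exponent.

\end{document}
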